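# The dual Hamilton-Jacobi inequality for controlled diffusions: second order accuracy and the sharp number of evaluations of the Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the free endpoint Bolza problem for a controlled, possibly degenerate, diffusion in $R^n$. The data are bounded in the $C^{1,1}$ norm with respect to time and state, and the control set is any compact set. We reduce the problem to a periodic one with a large discount rate and construct a convex dual Hamilton-Jacobi inequality for it. Imposed on a mesh of size $h$, this inequality gives the value function with error $O(h^2)$ at every point, including points of nondifferentiability. We deduce that, up to logarithmic factors, $\varepsilon^{-(n+1)/2}$ values of the Hamiltonian and the terminal cost are necessary and sufficient for a deterministic method to find the value function within $\varepsilon$ on a fixed cube. Up to such factors, a single value can be computed in $\varepsilon^{-(n+5)/2}$ arithmetic operations.

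**Keywords:** optimal control problem, degenerate diffusion, dual Hamilton-Jacobi inequality, rate of convergence, complexity.

## 1. Introduction

Fix an interval $[a,b]$, a nonempty compact set $U\subset R^m$, a function $l:R^n\to R$, and functions $f,\sigma,g$ on $[a,b]\times R^n\times U$ with values in $R^n$, $R^{n\times\nu}$ and $R$, where $\nu\ge1$. For an initial time $t$ and an initial state $r$, the problem (C) is:

$$\text{minimize } E\Big[\int_t^b g(s,x(s),u(s))\,ds+l(x(b))\Big]$$

$$\text{subject to } dx=f(s,x,u)\,ds+\sigma(s,x,u)\,dB,\qquad x(t)=r,\qquad u(s)\in U.$$

Here $B$ is a Wiener process on an arbitrary filtered probability space and $u$ is progressively measurable. The infimum is denoted by $V_C(t,r)$. The *Hamiltonian* is

$$H(t,x,p,P):=\max\{\langle p,f\rangle+\tfrac12\operatorname{tr}(\sigma^TP\sigma)-g:\ u\in U\}.\tag{1}$$

With $\|\varphi\|_{1,1}:=\sup|\varphi|+\sup|\nabla\varphi|+\operatorname{Lip}\nabla\varphi$, our only hypothesis is:

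(H1) $f,\sigma,g$ are continuous; for each $u$, their norms $\|\cdot\|_{1,1}$ in $(t,x)$ are at most $\Lambda$; and $\|l\|_{1,1}\le\Lambda$.

For $\sigma=0$, Młynarska (2001), building on Zeidan (1984) and Nowakowski (1992), obtained sufficient optimality conditions from the substitution $x=\overline x(t)-Q(t)(p-\overline p(t))$. They impose no geometric condition on $U$, but they presuppose a solution of a dual Hamilton-Jacobi inequality (dual HJ inequality). We ask whether such a solution can always be found, and at what cost.

The optimal value is known to be the supremum of smooth solutions of the primal HJ inequality (Fleming and Vermes, 1989; Vinter, 1993). The value function has kinks, however, and the general error estimates are of low order. For monotone schemes and Lipschitz data, Crandall and Lions (1984) obtained the order $h^{1/2}$ when $\sigma=0$. For degenerate diffusions, Krylov (2005) obtained $h^{1/2}$ for a class of difference schemes, and Barles and Jakobsen (2007) obtained $h^{1/5}$ for more general ones. Rates for polynomial solutions of the HJ inequality are given by Korda, Henrion and Jones (2017) and by Schlosser, Tacchi and Lazarev (2024).

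Closest to our approach are the max-plus methods for $\sigma=0$, which represent the value function as an envelope (Fleming and McEneaney, 2000; Akian, Gaubert and Lakhoua, 2008). Akian, Gaubert and Liu (2023) reach the order $h^2$ in this way when the value function is both semiconvex and semiconcave and short horizon problems are solved exactly. For complexity bounds in discrete time, see Chow and Tsitsiklis (1989). We know of no earlier second order estimate for degenerate controlled diffusions under hypotheses on the data as general as (H1).

In Section 2 we construct a dual HJ inequality for periodic problems with a large discount rate. Its solutions can be averaged over a distance $h$ with a loss $O(h^2)$, whereas the method of shaking the coefficients (Krylov, 2000) loses $O(h)$. Section 3 derives a second order discretization, and Sections 4 and 5 estimate its cost. In Section 6 we return to (C), with any finite horizon, and prove the main result. Under (H1), the number of values of $H$ and $l$ that a deterministic method needs to find $V_C$ within $\varepsilon$ on $[a,b]\times[-1,1]^n$ is $\varepsilon^{-(n+1)/2}$, up to logarithmic factors. Neither the control nor the arguments $p,P$ contribute to this exponent.

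Our methods compute values and certified lower bounds, not controls. The constants depend on the dimension and the horizon.

## 2. Dual optimality criterion

In Sections 2–5 we work with the stationary problem (S) in $R^d$:

$$V(r):=\inf E\int_0^\infty e^{-\lambda t}g(x,u)\,dt,\qquad dx=f(x,u)\,dt+\sigma(x,u)\,dB,\quad x(0)=r.$$

Its Hamiltonian is used in the form

$$F(x,\xi,X):=-H(x,-\xi,-X)=\min_{u\in U}\{g+\langle f,\xi\rangle+\tfrac12\operatorname{tr}(\sigma^TX\sigma)\}.$$

Matrices carry the Frobenius norm, and $S^d$ is the space of symmetric ones. We assume:

(H2) $f,\sigma,g$ are continuous and $\ell$-periodic in each coordinate of $x$, where $\ell\ge1$; for each $u$, their norms $\|\cdot\|_{1,1}$ are at most $\Lambda$; and $\lambda\ge\lambda_0$.

The number $\lambda_0=\lambda_0(d,\nu,\Lambda)\ge1$ is so large that (V1) and (7) below hold, even with $4\Lambda$ in place of $\Lambda$. Constants $C,C_0,C_1,\dots$ depend only on $d,\nu,\Lambda,\lambda$, and in particular not on $\ell$ or $U$.

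Put $\rho(v):=\sqrt{1+|v|^2}$, so that $0<\nabla^2\rho\le I$. For $|\xi|<1$, the equation $\nabla\rho(v)=\xi$ has the solution $v=w(\xi):=\xi/\sqrt{1-|\xi|^2}$. Let

$$\gamma(\xi):=\rho(w(\xi))=(1-|\xi|^2)^{-1/2},\qquad A(\xi):=\nabla^2\rho(w(\xi))=\sqrt{1-|\xi|^2}\,(I-\xi\xi^T).$$

Then $\nabla w=A^{-1}$ and $\nabla^2\gamma\ge I$. The second derivative of $A$ at $0$ in a direction $\dot\xi$ is $-|\dot\xi|^2I-2\dot\xi\dot\xi^T$. Hence there is $\varrho=\varrho(d)\in(0,1)$ such that

$$A(\xi)\ge\tfrac12I,\qquad \nabla^2A(\xi)[\dot\xi,\dot\xi]\le-\tfrac12|\dot\xi|^2I\qquad\text{for }|\xi|\le\varrho.\tag{2}$$

We use three standard facts (Lions, 1983; Fleming and Soner, 2006).

(V1) $|V|\le1$ and $\operatorname{Lip}V\le\varrho$. Indeed, $|V|\le\Lambda/\lambda$, and Gronwall's lemma gives $\operatorname{Lip}V\le\Lambda/(\lambda-\Lambda-\Lambda^2/2)$.

(V2) If a $C^2$ function $\varphi$ touches $V$ locally from above at $x$, then $\lambda V(x)\le F(x,\nabla\varphi(x),\nabla^2\varphi(x))$.

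(V3) If $W$ is periodic and $C^2$, and $\lambda W\le F(x,\nabla W,\nabla^2W)$ everywhere, then $W\le V$.

Let $\mathcal E:=R\times R^d\times S^d$, with elements $\omega=(\alpha,\xi,X)$, and write $[\Psi](y):=(\Psi(y),\nabla\Psi(y),\nabla^2\Psi(y))$. For $u\in U$ and $\Sigma\in R^{d\times\nu}$, put $x=y+w(\xi)$, $Z=\sigma(x,u)-\Sigma$ and

$$G_{u,\Sigma}(y,\xi,X):=g(x,u)+\langle f(x,u),\xi\rangle+\tfrac12\operatorname{tr}(\Sigma^TX\Sigma)+\tfrac12\operatorname{tr}(Z^TA(\xi)Z)-\lambda\gamma(\xi).\tag{3}$$

DEFINITION 2.1 *Let $K(y)$ be the set of $\omega\in\mathcal E$ such that $|\xi|\le\varrho$ and $\lambda\alpha\le G_{u,\Sigma}(y,\xi,X)$ for all $u,\Sigma$. The dual HJ inequality is the condition $[\Psi](y)\in K(y)$. Its defect is $D(y,\omega):=\operatorname{dist}(\omega,K(y))$.*

If $A+X>0$, the minimum of (3) over $\Sigma$ is attained at $(A+X)^{-1}A\sigma$. For $|\xi|\le\varrho$, the condition $\omega\in K(y)$ then reads

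$$\lambda(\alpha+\gamma(\xi))\le F\big(y+w(\xi),\,\xi,\,A-A(A+X)^{-1}A\big).\tag{4}$$

DEFINITION 2.2 *The envelope of a continuous periodic function $\Psi$, and the dual value function, are*

$$T\Psi(x):=\min_y\{\Psi(y)+\rho(x-y)\},\qquad \Phi(y):=\max_x\{V(x)-\rho(x-y)\}.\tag{5}$$

The function $\Phi$ is periodic, $|\Phi|\le2$, $\operatorname{Lip}\Phi\le\varrho$, and $\Phi+|y|^2/2$ is convex.

THEOREM 2.1 *Assume* (H2). *Then:*

(i) *each $K(y)$ is closed and convex, and $D(y,\omega)+C_1|y|^2$ is jointly convex in $(y,\omega)$ for some $C_1$;*

(ii) *all $K(y)$ contain a ball with centre $\omega_0=(\alpha_0,0,0)$ and radius $\delta_0>0$, both depending only on $d,\nu,\Lambda,\lambda$;*

(iii) *$K(y)+(0,0,S)\subset K(y)$ for $S\ge0$; on $K(y)$ we have $\alpha\le C$ and $A(\xi)+X\ge0$, and at interior points $A(\xi)+X>0$.*

Proof. For small $\xi$ and $X$ we have $A+X\ge I/2$, so (4) gives (ii). The inclusion in (iii) is clear from (3). The choice $\Sigma=0$ bounds $\alpha$, and $|\Sigma|\to\infty$ gives $A+X\ge0$. At an interior point we may decrease $X$ by a multiple of $I$, so this inequality is strict.

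For (i), we first show that for a suitable $C_0$ and all $u,\Sigma$,

$$G_{u,\Sigma}(y,\xi,X)-C_0(1+|\Sigma|^2)|y|^2\ \text{ is concave on }\{|\xi|\le\varrho\}.\tag{6}$$

Concavity survives pointwise limits, so we may smooth the data and suppose that they are $C^2$ in $x$. The term containing $X$ is linear. Along a line with direction $(\dot y,\dot\xi)$,

$$\big(\tfrac12\operatorname{tr}Z^TAZ\big)''=\tfrac12\operatorname{tr}(Z^T\ddot AZ)+2\operatorname{tr}(Z^T\dot A\dot Z)+\operatorname{tr}(\dot Z^TA\dot Z)+\operatorname{tr}(Z^TA\ddot Z).$$

Each of $|\dot A|^2$, $|\dot Z|^2$, $|\ddot Z|$ and $|(g+\langle f,\xi\rangle)''|$ is bounded by a multiple of $|\dot y|^2+|\dot\xi|^2$. Thus (2) gives

$$G_{u,\Sigma}''\le-\big(\tfrac14|Z|^2+\lambda\big)|\dot\xi|^2+c(1+|Z|)\big(|\dot y|^2+|\dot\xi|^2\big),$$

where $c$ depends only on $d,\nu,\Lambda$. We require

$$\lambda_0\ge c+c^2.\tag{7}$$

Since $c|Z|\le|Z|^2/4+c^2$, the total coefficient of $|\dot\xi|^2$ is then nonpositive. What remains is at most $2C_0(1+|\Sigma|^2)|\dot y|^2$, which proves (6).

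Let $\omega_i\in K(y_i)$ for $i=1,2$. Let $(y,\omega)$ be the combination of $(y_i,\omega_i)$ with weights $t,1-t$, and put $v=t(1-t)|y_1-y_2|^2$. By (6),

$$\lambda\alpha\le G_{u,\Sigma}(y,\xi,X)+C_0(1+|\Sigma|^2)v\quad\text{for all }u,\Sigma.$$

This says that $\omega+C_0v\,(-1/\lambda,0,2I)\in K(y)$. Taking $y_1=y_2$ shows that the closed set $K(y)$ is convex. For arbitrary $\omega_i$, apply the same conclusion to their projections on $K(y_i)$. We get

$$D(y,\omega)\le tD(y_1,\omega_1)+(1-t)D(y_2,\omega_2)+C_1v,$$

which is (i). ■

THEOREM 2.2 *Assume* (H2).

(i) *If $\Psi$ is periodic and $C^2$, $\eta>0$, and $D(y,[\Psi](y))\le\eta$ for all $y$, then $T\Psi\le V+C\eta$.*

(ii) *$[\Phi](y)\in K(y)$ at every point where $\Phi$ has a second order Taylor expansion.*

Proof. (i) By Theorem 2.1(iii), $\Psi\le C+\eta$. Since $T\Psi\le\Psi+1$, this settles the case $\eta\ge\delta_0/2$. Otherwise let $t=2\eta/\delta_0$ and $\Psi_1=(1-t)\Psi+t\alpha_0$. Then $[\Psi_1](y)$ is a combination, with weights $1-t$ and $t$, of a point of $K(y)$ and a point within $\delta_0/2$ of $\omega_0$. It is therefore interior to $K(y)$. Also $\Psi\le\Psi_1+C\eta$.

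Write $[\Psi_1](y)=(\alpha,\xi,X)$. The map $y\mapsto x=y+w(\xi)$ has the invertible derivative $A^{-1}(A+X)$, and it is proper because $w(\xi)$ is bounded. By Hadamard's theorem it is a diffeomorphism of $R^d$. Every minimizer in the definition of $W:=T\Psi_1$ satisfies $x=y+w(\xi)$. Hence $W$ is $C^2$, with

$$W(x)=\alpha+\gamma(\xi),\qquad\nabla W(x)=\xi,\qquad\nabla^2W(x)=X(A+X)^{-1}A=A-A(A+X)^{-1}A.$$

Now (4) and (V3) give $W\le V$, which proves (i).

(ii) Let $[\Phi](y)=(\alpha,\xi,X)$, and let $x$ be a maximizer in (5). We have

$$V(x')\le\Phi(y')+\rho(x'-y')\tag{8}$$

for all $x',y'$, with equality at $(x,y)$. Varying $y'$ gives $x=y+w(\xi)$ and $A+X\ge0$.

For $\delta>0$ put $X_\delta=X+\delta I$. Near $y$, the function $\Phi$ lies below the quadratic polynomial with value, gradient and Hessian $(\alpha,\xi,X_\delta)$ at $y$. Insert this polynomial in (8) and take $y'=y+(A+X_\delta)^{-1}A(x'-x)$. The resulting function of $x'$ touches $V$ from above at $x$. Its gradient there is $\xi$, and its Hessian is $A-A(A+X_\delta)^{-1}A$. By (V2) and (4), $(\alpha,\xi,X_\delta)\in K(y)$. It remains to let $\delta\to0$. ■

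By (i), a control whose cost is at most $T\Psi(r)+\eta$ is $C\eta$-optimal among all controls.

If $\rho(v)$ is replaced by $|v|^2/(2q)$ and $p=-\xi$, our substitution becomes $x=y-qp$, which is that of Młynarska (2001) with $Q=qI$. Her conditions bound the transformed Hamiltonian from above by an affine function of $p$. We make it convex in $p$ instead, as is done with a quadratic term in the improvement method of Krotov (1996).

A quadratic $\rho$ does not suffice for diffusions. For $d=1$ and $F=\sigma(x)^2X/2$, it gives

$$\lambda\alpha\le\frac{X}{2(1+qX)}\,\sigma(y+q\xi)^2-\frac{\lambda q}2\,\xi^2 .$$

As $X\downarrow-1/q$, concavity in $\xi$ fails wherever $(\sigma^2)''<0$, however large $\lambda$ is. The second inequality in (2) removes this obstacle. It is a strong form of the condition of Ma, Trudinger and Wang (2005) from optimal transport, and $\rho$ is one of their examples. Figalli, Kim and McCann (2011) used a condition of this kind to make a class of generalized convex functions convex.

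## 3. Second order dual approximation

In this section we impose the dual HJ inequality at finitely many points. Let $h=\ell/N\le1/2$, where $N$ is a power of two. The *nodes* are the points of $h\mathbb Z^d$. Modulo the period there are $M=N^d$ of them, $z_1,\dots,z_M$. Let $\mathcal P_h$ be the space of real $\ell$-periodic trigonometric polynomials with frequencies in $[-1/h,1/h]^d$. Its dimension is at most $M$, and Bernstein's inequality $\sup|\partial_i\Psi|\le h^{-1}\sup|\Psi|$ holds on it. Put

$$T_h\Psi(x):=\min\{\Psi(z)+\rho(x-z):z\in h\mathbb Z^d\}.$$

THEOREM 3.1 *Assume* (H2). *There are constants $C_2,C_3$ such that:*

(i) *if $\Psi\in\mathcal P_h$ and $D(z_j,[\Psi](z_j))\le\eta$ for all $j$, then $T_h\Psi\le V+C_2(\eta+h^2)$ on $R^d$;*

(ii) *some $\Psi\in\mathcal P_h$ satisfies $D(z_j,[\Psi](z_j))\le C_3h^2$ for all $j$ and $T_h\Psi\ge V-C_3h^2$ on $R^d$.*

*Consequently, the value of the finite dimensional convex program*

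$$V_h(x):=\sup\{T_h\Psi(x):\ \Psi\in\mathcal P_h,\ D(z_j,[\Psi](z_j))\le C_3h^2\text{ for all }j\}$$

*satisfies $\sup_x|V_h(x)-V(x)|\le Ch^2$.*

Proof. We average with a Jackson kernel; Bach and Rudi (2023) use positive kernels similarly in static optimization. Let

$$\kappa(t):=\frac3{8\pi}\Big(\frac{\sin(t/4)}{t/4}\Big)^4,\qquad\kappa_h(y):=h^{-d}\prod_i\kappa(y_i/h).$$

The function $\kappa$ is an even probability density with variance $12$, and its Fourier transform vanishes outside $[-1,1]$. Put $\pi_z(y):=h^d\kappa_h(y-z)$. Apply Poisson's summation formula in each variable. All frequencies involved are at most $2/h<2\pi/h$, so sums over the nodes equal the corresponding integrals:

$$\sum_z\pi_z=1,\qquad\sum_z\pi_z\,z=y,\qquad\sum_z\pi_z|z-y|^2=12dh^2,\qquad\sum_z\pi_z\,[\Psi](z)=[\kappa_h*\Psi](y)\tag{9}$$

for $\Psi\in\mathcal P_h$.

(i) By (9), Theorem 2.1(i) and Jensen's inequality, the defect of $\kappa_h*\Psi$ is at most $\eta+12dC_1h^2$ at every $y$. Theorem 2.2(i) gives $T(\kappa_h*\Psi)\le V+C(\eta+h^2)$. Next, average the inequalities $\Psi(z)\ge T_h\Psi(x)-\rho(x-z)$ with the weights $\pi_z(y)$. Since $\nabla^2\rho\le I$,

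$$(\kappa_h*\Psi)(y)\ge T_h\Psi(x)-\rho(x-y)-6dh^2 .$$

Thus $T_h\Psi\le T(\kappa_h*\Psi)+6dh^2$, and (i) follows.

(ii) Let $\Theta$ be any periodic function with $\Theta+|y|^2/2$ convex. It has a second order expansion almost everywhere, and its distributional Hessian is the pointwise one plus a nonnegative singular measure (Evans and Gariepy, 1992, Sections 6.3–6.4). Hence, for each $z\in R^d$, there is a matrix $S_z\ge0$ such that

$$[\kappa_h*\Theta](z)=\int\kappa_h(z-y)\,\Omega_z(y)\,dy,\qquad\Omega_z(y):=[\Theta](y)+(0,0,S_z).\tag{10}$$

Take $\Theta=\Phi$ and $\Psi=\kappa_h*\Phi\in\mathcal P_h$. By Theorems 2.2(ii) and 2.1(iii), $\Omega_z(y)\in K(y)$ almost everywhere. Jensen's inequality gives

$$D(z,[\kappa_h*\Phi](z))\le12dC_1h^2\quad\text{for all }z\in R^d.\tag{11}$$

Averaging $\Phi(y)\ge V(x)-\rho(x-y)$ gives

$$(\kappa_h*\Phi)(z)\ge V(x)-\rho(x-z)-6dh^2\quad\text{for all }x,z\in R^d.\tag{12}$$

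These two inequalities prove (ii). ■

The passage to the dual variable is essential. For $d=1$, $f=\sigma=0$, $U=\{-1,1\}$ and $g=u\sin x$, we have $V=-|\sin x|/\lambda$, whose uniform distance from $\mathcal P_h$ is of order $h$.

COROLLARY 3.1 *Under* (H2), *$V=T\Phi$, and $\Phi$ is $C^{1,1}$ with $-I\le\nabla^2\Phi\le I/2$.*

Proof. Clearly $T\Phi\ge V$. The opposite inequality follows from (11) and Theorem 2.2(i) as $h\to0$. By the choice of $\lambda_0$, the same result applies to the running cost $4g$. So $4V$ is a minimum of functions with Hessians at most $I$, and $V-|x|^2/8$ is concave.

By (V1), the maximizers in (5) satisfy $|\nabla\rho(x-y)|\le\varrho$. This condition defines a convex set of pairs $(x,y)$. On that set, by (2), the function

$$V(x)-\rho(x-y)-\tfrac14|y|^2=\big(V(x)-\tfrac18|x|^2\big)+\big(\tfrac14|x-y|^2-\rho(x-y)\big)-\tfrac18|x-2y|^2$$

is concave. Maximizing over $x$ shows that $\Phi-|y|^2/4$ is concave. We already know that $\Phi+|y|^2/2$ is convex. ■

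## 4. Number of evaluations of the Hamiltonian

In this section we show that a polylogarithmic number of values of $F$ per node determines the whole value function within $O(h^2)$.

DEFINITION 4.1 *A method is a deterministic rule which knows $d,\nu,\ell,\Lambda,\lambda$ and asks for exact values of $F$, each question depending on the earlier answers. A problem satisfying* (H2) *with these parameters is consistent if it agrees with all answers received so far. A function is compatible if it is the maximum of the dual value functions of finitely many consistent problems.*

We write $\tilde O$ for a bound that holds up to a fixed power of $\log N$.

THEOREM 4.1 *There is a method which, for every problem satisfying* (H2), *uses $\tilde O(M)$ values of $F$ and returns a function that differs from $V$ by at most $Ch^2$ everywhere.*

Only evaluations are counted here. The proof needs three lemmas and the following form of Theorem 4.3.13 of Grötschel, Lovász and Schrijver (1988). In a fixed dimension, let a convex body contain a known ball of radius $\delta_0$ and lie in the concentric ball of radius $Q$. Then a given convex function can be minimized over it, with error $\delta$ in value and in feasibility, using a number of operations and membership tests polynomial in $\log(Q/(\delta\delta_0))$. The test may err at boundary points.

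LEMMA 4.1 *Let $Q\ge2$, $z\in R^d$ and $|\omega|\le Q$. With a number of values of $F$ and of operations polynomial in $\log Q$, one can find:*

(i) *the projection of $\omega$ on $K(z)$ within $1/Q$, and a number $\hat D$ within $1/Q$ of $D(z,\omega)$;*

(ii) *vectors $\mathbf a,\mathbf b$ such that, for all $y,\omega'$,*

$$D(y,\omega')+C_1|y-z|^2\ge\hat D+\langle\mathbf b,y-z\rangle+\langle\mathbf a,\omega'-\omega\rangle-\frac{2+|y-z|+|\omega'-\omega|}Q .\tag{13}$$

Proof. If $|\xi|\le\varrho$ and $A+X>0$, one value of $F$ decides membership in $K(z)$, by (4). No other point is interior. For (i), minimize the squared distance from $\omega$ over the part of $K(z)$ within $|\omega-\omega_0|+\delta_0$ of $\omega_0$. By strong convexity, an approximate minimizer is close to the projection.

For (ii) we use difference quotients; Lee, Sidford and Vempala (2018) give a randomized argument of this type. Let $\varphi$ be the left side of (13), with the origin moved to $(z,\omega)$. It is convex and bounded by $CQ$ on the ball of radius $2$, so it is $CQ$-Lipschitz on the unit ball. Let $k\ge4$ be a power of two, $t_i=k^{-3i}$ and $v_0=0$.

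At stage $i$, consider $k+1$ consecutive segments of length $t_i$, starting from $v_{i-1}$ in the $i$-th coordinate direction. The difference quotients of $\varphi$ on them are nondecreasing and bounded by $CQ$. By (i), we can compute any of them within $1/k$. Bisection finds, in $O(\log k)$ steps, two neighbouring quotients that differ by $O(Q/k)$. Let $s_i$ be one of them, and let $v_i$ be the common endpoint of their segments.

The later stages move the point by at most $t_i/k$, which changes these two quotients by $O(Q/k)$. The $i$-th coordinate of a subgradient lies between the left and right quotients. So any subgradient at the final point $v$ equals $s+O(Q/k)$, and $|v|=O(1/k)$. For $k\ge CQ^2$, the subgradient inequality gives (13) with $(\mathbf b,\mathbf a)=s$. ■

LEMMA 4.2 *Given a node $z$ and $|\omega|\le7dh^{-2}$, a test using $\tilde O(1)$ values of $F$ either accepts $\omega$, and then $D(z,\omega)\le C_4h^2$, or returns a vector $\mathbf a$ with $|\mathbf a|\le2$ and*

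$$\langle\mathbf a,\ \omega-[\kappa_h*\Theta](z)\rangle\ge2h^2\quad\text{for every compatible }\Theta.\tag{14}$$

Proof. Apply Lemma 4.1 with $Q=7dh^{-4}$. The computation is deterministic, so (13) holds with the same $\hat D,\mathbf a,\mathbf b$ for every problem that is consistent afterwards. Since $D$ is $1$-Lipschitz in $\omega'$, we have $|\mathbf a|\le2$.

Let $\Theta=\max_i\Phi_i$ be compatible. At almost every $y$, all these functions have second order expansions, and some $\Phi_i$ touches $\Theta$ from below. Then $\Omega_z(y)$ from (10) has defect zero for the $i$-th problem. Insert $\omega'=\Omega_z(y)$ in (13) for that problem and integrate against $\kappa_h(z-y)\,dy$. The term with $\mathbf b$ vanishes.

The matrix part of $\Omega_z(y)$ is at least $-I$, so its norm is at most its trace plus $2d$. By (10) and Bernstein's inequality, the integral of $|\Omega_z|$ is therefore at most $Ch^{-2}$. We obtain

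$$\langle\mathbf a,\ \omega-[\kappa_h*\Theta](z)\rangle\ge\hat D-C'h^2$$

with a constant $C'$. Return $\mathbf a$ if $\hat D\ge(C'+2)h^2$, and accept otherwise. ■

The next lemma avoids testing every node at every step. Dong et al. (2022) proved a nearly linear oracle bound for decomposable convex programs by an interior point method. We give a direct argument suited to our test.

LEMMA 4.3 *Let $\mathcal Q\subset\mathcal E^M$ be a given compact convex set whose points satisfy $|\omega_j|\le6dh^{-2}$ for all $j$. After $O(M\log N)$ tests, one of the following is achieved:*

(a) *we have a point of $\mathcal Q$ with $D(z_j,\omega_j)\le(C_4+2)h^2$ for all $j$;*

(b) *we know that $([\kappa_h*\Theta](z_j))_j\notin\mathcal Q$ for every compatible $\Theta$.*

Proof. If $\mathcal Q$ is empty, (b) holds. Otherwise put $\delta=h^2$, and let $\mathcal X_0$ be the closed Euclidean $\delta$-neighbourhood of $\mathcal Q$. Choose $L\ge1$, polynomial in $N$, that bounds $|\omega_0|$ and the norms of the points of $\mathcal X_0$. Let $\mathcal Y_0$ be the set of $(e,\beta)\in\mathcal E^M\times R^M$ such that $|e|\le2$, $|\beta_j|\le L+1$ and

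$$\sum_j(\langle e_j,\omega_j\rangle+\beta_j)\le0\quad\text{for all }\omega\in\mathcal X_0.\tag{15}$$

We maintain convex sets $\mathcal X,\mathcal Y$, initially $\mathcal X_0,\mathcal Y_0$, and sets $I_j$ of accepted points, initially $\{\omega_0\}$.

In one step, take the centroids $\overline\omega$ of $\mathcal X$ and $(\overline e,\overline\beta)$ of $\mathcal Y$. By (15), some $j$ has $\langle\overline e_j,\overline\omega_j\rangle+\overline\beta_j\le0$. Test $\overline\omega_j$ at $z_j$.

- If it is accepted, add it to $I_j$ and intersect $\mathcal Y$ with $\{\langle e_j,\overline\omega_j\rangle+\beta_j\ge0\}$.
- Otherwise intersect $\mathcal X$ with $\{\langle\mathbf a,\overline\omega_j-\omega_j\rangle\ge0\}$. Here $\mathbf a\ne0$ by (14), because the true $\Phi$ is compatible.

A closed half-space containing the centroid of a convex body contains more than a third of its volume (Grünbaum, 1960). Each step therefore multiplies $\operatorname{vol}\mathcal X\cdot\operatorname{vol}\mathcal Y$ by at most $2/3$.

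Before each step we check two stopping conditions. If $\operatorname{dist}(\mathcal Q,\prod_j\operatorname{conv}I_j)\le2\delta$, then (a) holds, since $D(z_j,\cdot)$ is convex and $1$-Lipschitz. If $\mathcal X$ contains no ball of radius $\delta$, then (b) holds. Indeed, by (14), no cut removes any part of the ball of radius $\delta$ about $([\kappa_h*\Theta](z_j))_j$.

Suppose that neither condition holds. By separation, there is a unit vector $e$ with $\langle e,\omega'-\omega\rangle\ge\delta$ for all $\omega'\in\prod_j\operatorname{conv}I_j$ and $\omega\in\mathcal X_0$. Put

$$\beta_j=\frac\delta{2M}-\min_{\omega'\in I_j}\langle e_j,\omega'\rangle .$$

Then $(e,\beta)$ satisfies (15) with margin $\delta/2$, and all cuts of $\mathcal Y$ with margin $\delta/(2M)$. So $\mathcal Y$ contains a ball of radius $\delta/(4ML)$, while $\mathcal X$ contains one of radius $\delta$. Both sets have dimension $O(M)$, and their initial diameters are polynomial in $N$. The product of their volumes is thus still at least $N^{-CM}$ times its initial value. This is possible for only $O(M\log N)$ steps. ■

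Proof of Theorem 4.1. By (V1), it suffices to find $V$ within $Ch^2$ on a grid of spacing at most $h^2$ in the period cube. Such a grid needs only polynomially many points in $N$. Let $\Gamma$ be the set of its points not yet treated. We show how to treat half of $\Gamma$ with $\tilde O(M)$ evaluations, so that $O(\log N)$ rounds complete the task.

Denote the average over $\Gamma$ by $\operatorname{av}$. For $\tau\in R$ let

$$\mathcal Q_\tau:=\{([\Psi](z_j))_j:\ \Psi\in\mathcal P_h,\ |\Psi|\le2,\ \operatorname{av}T_h\Psi\ge\tau\}.$$

This set is compact and convex, and Bernstein's inequality gives the bound required in Lemma 4.3. For $\tau=-1$ it contains the point defined by $\kappa_h*\Phi$, so the outcome is (a). For a large constant $\tau$ it is empty. Bisection gives $\tau_1<\tau_2\le\tau_1+h^2$ with outcome (a) at $\tau_1$ and outcome (b) at $\tau_2$.

By Theorem 3.1(i), outcome (a) provides a known function $W=T_h\Psi-Ch^2$ with

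$$W\le V,\qquad\operatorname{av}W\ge\tau_1-Ch^2.$$

Let $V^+(x)$ be the supremum of the values at $x$ of all problems that are now consistent. It is determined by the answers, and $V^+\ge V$. For each $x\in\Gamma$, choose a consistent problem whose value at $x$ exceeds $V^+(x)-h^2$. Let $\Theta$ be the maximum of their dual value functions. By (12), $T_h(\kappa_h*\Theta)\ge V^+-Ch^2$ on $\Gamma$. Since $\kappa_h*\Theta$ belongs to $\mathcal P_h$ and is bounded by $2$, outcome (b) gives

$$\operatorname{av}V^+\le\tau_2+Ch^2.$$

Thus the nonnegative function $V^+-W$ has average at most $C_5h^2$. On at least half of $\Gamma$ it is at most $2C_5h^2$. These points are known to the method, and $W\le V\le W+2C_5h^2$ at each of them. ■

## 5. Number of arithmetic operations

The preceding method uses centroids and a supremum over problems, and we do not bound the cost of computing them. In this section we count all operations, for one initial state. Operations are performed on real numbers, and elementary functions have unit cost.

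THEOREM 5.1 *Under* (H2), *for a given $x$, the value $V(x)$ can be computed within $Ch^2$ by $\tilde O(Mh^{-4})$ operations and evaluations of $F$.*

Proof. Regard $\psi\in R^M$ as a periodic function on the nodes, and let

$$\Psi_\psi:=(1-\Delta)^{-1}\sum_z\psi_z\pi_z\in\mathcal P_h.$$

For $\varphi\in\mathcal P_h$, the heat kernel estimate and Bernstein's inequality give $|\nabla^2e^{t\Delta}\varphi|\le C\min(t^{-1},h^{-2})\sup|\varphi|$ and $|\nabla e^{t\Delta}\varphi|\le Ct^{-1/2}\sup|\varphi|$. Since $(1-\Delta)^{-1}=\int_0^\infty e^{-t}e^{t\Delta}\,dt$, we obtain

$$\sup|[\Psi_\psi]|\le C\log(1/h)\,\|\psi\|_\infty.\tag{16}$$

Consider the convex function

$$S(\psi):=C_2\max_jD(z_j,[\Psi_\psi](z_j))-T_h\Psi_\psi(x).$$

By Theorem 3.1(i), $S\ge-V(x)-C_2h^2$. Now take $\psi_z=(1-\Delta)(\kappa_h*\Phi)(z)$. By Corollary 3.1, $\|\psi\|_\infty\le C_6$, and by (9), $\Psi_\psi=\kappa_h*\kappa_h*\Phi$. Averaging (11) and (12) once more gives $S(\psi)\le-V(x)+Ch^2$. It therefore suffices to minimize $S$ within $Ch^2$ on the cube $\|\psi\|_\infty\le C_6$.

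We smooth $S$ as in Nesterov (2005). Replace each $D(z_j,\cdot)$ by its Moreau envelope with parameter $h^2$. The gradient of this envelope is $(\omega-\omega^*)/\max(h^2,|\omega-\omega^*|)$, where $\omega^*$ is the projection on $K(z_j)$. The term $-T_h\Psi_\psi(x)$ is a maximum of $M$ affine functions. Replace each of the two maxima, of the form $\max_j\varphi_j$, by $\mu\log\sum_je^{\varphi_j/\mu}$ with $\mu=h^2/\log M$. The new function differs from $S$ by $O(h^2)$. By (16), its gradient is Lipschitz from the maximum norm to the $\ell^1$ norm, with constant $L=\tilde O(h^{-2})$.

Apply the method of Frank and Wolfe (1956). At step $i\ge0$, move the fraction $t_i=2/(i+2)$ of the way to the vertex of the cube that minimizes the linearization. If the gradient has $\ell^1$ error at most $h^2$, the optimality gaps $\epsilon_i$ satisfy

$$\epsilon_{i+1}\le(1-t_i)\epsilon_i+Ct_ih^2+CLt_i^2 .$$

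By induction $\epsilon_i\le C(h^2+L/i)$, so $\tilde O(h^{-4})$ steps suffice.

The map $\psi\mapsto([\Psi_\psi](z_j))_j$ is a cyclic convolution with explicit Fourier multipliers. It and its adjoint cost $O(M\log M)$ operations. The $M$ projections are needed only within a fixed negative power of $N$, so each costs $\tilde O(1)$ by Lemma 4.1(i). One step thus costs $\tilde O(M)$. ■

## 6. Sharp bounds for the problem (C)

In this section we return to the finite horizon. A method now knows $n,\nu,a,b,\Lambda$ and asks for values of $H$ and $l$. Constants depend on these parameters, and $\tilde O$ hides powers of $\log(1/\varepsilon)$.

THEOREM 6.1 *For the class of problems* (C) *satisfying* (H1), *and for all sufficiently small $\varepsilon>0$, the following hold.*

(i) *Some deterministic method finds $V_C$ within $\varepsilon$, uniformly on $[a,b]\times[-1,1]^n$, from $\tilde O(\varepsilon^{-(n+1)/2})$ values of $H$ and $l$.*

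(ii) *Every deterministic method that finds $V_C(a,0)$ within $\varepsilon$ uses at least $c\,\varepsilon^{-(n+1)/2}$ such values on some problem, where $c>0$. This holds even for $\sigma=0$ and data that are $C^\infty$ in $(t,x)$, with derivative bounds independent of $\varepsilon$.*

(iii) *At a given point of $[a,b]\times[-1,1]^n$, the value $V_C$ can be computed within $\varepsilon$ by $\tilde O(\varepsilon^{-(n+5)/2})$ operations and evaluations.*

Proof. For (i) and (iii) we reduce (C) to (S) with $d=n+1$. Let $\chi(s)$ be the positive multiple of $s^2(1-s)^2$ on $[0,1]$ with $\int\chi^2=b-a$, and let $\beta(s)=30(s-1)^2(2-s)^2$ on $[1,2]$. Extend both by zero, and put $\theta(s)=a+\int_0^s\chi^2$. For $\ell\ge8$, let $\zeta(x)\in[0,1]$ be a piecewise polynomial cut-off function, supported inside $[-\ell/2,\ell/2]^n$ and equal to $1$ on $[1-\ell/2,\ell/2-1]^n$, with $\|\zeta\|_{1,1}$ bounded independently of $\ell$.

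For $(s,x)\in[-\ell/2,\ell/2]^{n+1}$ define

$$\tilde f=(1,\ \zeta^2\chi^2f),\qquad\tilde\sigma=(0,\ \zeta\chi\sigma),\qquad\tilde g=\mu e^{\lambda s}\zeta^2(\chi^2g+\beta\,l),$$

where $f,\sigma,g$ are taken at $(\theta(s),x,u)$, and extend these functions periodically. The norms of $\tilde f,\tilde\sigma$ have a bound $\tilde\Lambda\ge1$ that does not depend on $\ell,\lambda,\mu$. First fix $\lambda=\lambda_0(n+1,\nu,\tilde\Lambda)$. Then fix $\mu>0$, independent of $\ell$, so small that $\|\tilde g\|_{1,1}\le1$. The new problem satisfies (H2).

Let $\xi_0$ be the $s$-component of $\xi$, and let $\xi',X'$ be the $x$-blocks of $\xi,X$. With $\mu_s=\mu e^{\lambda s}$, the new Hamiltonian is

$$F=\xi_0+\mu_s\zeta^2\big(\beta\,l(x)-\chi^2H(\theta(s),x,-\xi'/\mu_s,-X'/\mu_s)\big).$$

One value of $F$ thus costs one value of $H$ and one of $l$.

Start from $s\in[0,1]$ and $x\in[-1,1]^n$. Without the cut-off, the deterministic time change $t=\theta(s)$ identifies the motion up to clock time $1$ with that of (C). The state then rests, and the discounted cost up to clock time $2$ is $\mu_s$ times the cost in (C), where $s$ is the initial clock time. The coefficients are bounded, so the exponential martingale inequality bounds the probability of leaving $\{\zeta=1\}$ by $Ce^{-\ell}$, for every control. After clock time $2$, no cost accrues until clock time $\ell$, and the remainder is discounted by at least $e^{-\lambda(\ell-1)}$. Therefore

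$$|V(s,x)-\mu_sV_C(\theta(s),x)|\le Ce^{-\ell}.\tag{17}$$

Take $\ell=C+\log(1/\varepsilon)$, and take $h^2$ comparable to a small multiple of $\varepsilon$. Then $M=\tilde O(\varepsilon^{-(n+1)/2})$. Assertions (i) and (iii) follow from (17) and Theorems 4.1 and 5.1. In (iii), the equation $\theta(s)=t$ is solved by bisection, which suffices by (V1).

For (ii), let $t_0=(a+b)/2$, and let $\varphi\ge0$ be a small, smooth, nonzero function supported in $[a,t_0]$. Put

$$\varsigma=\min\Big(\int\varphi,\ b-t_0\Big),\qquad\Pi=[t_0,t_0+\varsigma]\times[0,\varsigma]^n.$$

Take controls $u=(v,z)\in U=[-1,1]^n\times\Pi$, with $f=\varphi(t)v$, $\sigma=0$ and $l=0$. Starting from $0$, the state can be brought to any point of $[0,\varsigma]^n$ by time $t_0$, and it stays there.

Divide $\Pi$ into $k^{n+1}$ open cubes of side $h=\varsigma/k$. Suppose that the method asks fewer than $k^{n+1}/2$ questions when $g=0$. Let $\Gamma$ be the set of centres of the cubes that contain no queried point $(t,x)$. With $\vartheta(s)=s/(1+s)$, consider the second running cost

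$$g(t,x,u):=c_0\max\Big(0,\ 1-\frac{4\operatorname{dist}(z,\Gamma)}h\Big)\Big(\vartheta(|(t,x)-z|^2)-\vartheta(h^2/16)\Big).$$

Its derivatives in $(t,x)$ of each order are bounded independently of $k$, and (H1) holds for a small fixed $c_0>0$. Outside the cubes centred at $\Gamma$ we have $\min_ug=0$. The method therefore receives the same answers for both problems and returns the same number.

More than half of the cubes have their centres in $\Gamma$, so some column parallel to the time axis contains at least $k/2$ of them. Bring the state to the axis of that column, and near each such centre take $z$ equal to it. At other times choose $z$ with $g=0$. Each centre lowers the cost by at least $c_1h^3$. Hence $V_C(a,0)\le-c_2k^{-2}$ for the second problem, with $c_2>0$, while $V_C(a,0)=0$ for the first. This is impossible if $c_2k^{-2}>2\varepsilon$. Taking the largest such $k$ proves (ii). ■

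By (17) and Theorem 3.1, the dual HJ inequality approximates $V_C$ on $[a,b]\times[-1,1]^n$ with error $O(h^2+e^{-\ell})$. Parts (i) and (ii) determine the exponent for the number of evaluations and show that further smoothness in $(t,x)$ does not lower it. For the number of arithmetic operations, a factor $\varepsilon^{-2}$ remains between (ii) and (iii). We have not treated randomized methods or constraints on the state.

## References

AKIAN, M., GAUBERT, S. and LAKHOUA, A. (2008) The Max-Plus Finite Element Method for Solving Deterministic Optimal Control Problems: Basic Properties and Convergence Analysis. *SIAM J. Control Optim.*, **47**, 817–848.

AKIAN, M., GAUBERT, S. and LIU, S. (2023) An Adaptive Multi-Level Max-Plus Method for Deterministic Optimal Control Problems. arXiv:2304.10342.

BACH, F. and RUDI, A. (2023) Exponential Convergence of Sum-of-Squares Hierarchies for Trigonometric Polynomials. arXiv:2211.04889.

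BARLES, G. and JAKOBSEN, E.R. (2007) Error Bounds for Monotone Approximation Schemes for Parabolic Hamilton-Jacobi-Bellman Equations. *Math. Comp.*, **76**, 1861–1893.

CHOW, C.-S. and TSITSIKLIS, J.N. (1989) The Complexity of Dynamic Programming. *J. Complexity*, **5**, 466–488.

CRANDALL, M.G. and LIONS, P.-L. (1984) Two Approximations of Solutions of Hamilton-Jacobi Equations. *Math. Comp.*, **43**, 1–19.

DONG, S., JIANG, H., LEE, Y.T., PADMANABHAN, S. and YE, G. (2022) Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity. arXiv:2208.03811.

EVANS, L.C. and GARIEPY, R.F. (1992) *Measure Theory and Fine Properties of Functions.* CRC Press, Boca Raton.

FIGALLI, A., KIM, Y.-H. and MCCANN, R.J. (2011) When Is Multidimensional Screening a Convex Program? *J. Econom. Theory*, **146**, 454–478.

FLEMING, W.H. and MCENEANEY, W.M. (2000) A Max-Plus-Based Algorithm for a Hamilton-Jacobi-Bellman Equation of Nonlinear Filtering. *SIAM J. Control Optim.*, **38**, 683–710.

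FLEMING, W.H. and SONER, H.M. (2006) *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, New York.

FLEMING, W.H. and VERMES, D. (1989) Convex Duality Approach to the Optimal Control of Diffusions. *SIAM J. Control Optim.*, **27**, 1136–1155.

FRANK, M. and WOLFE, P. (1956) An Algorithm for Quadratic Programming. *Naval Res. Logist. Quart.*, **3**, 95–110.

GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin.

GRÜNBAUM, B. (1960) Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes. *Pacific J. Math.*, **10**, 1257–1261.

KORDA, M., HENRION, D. and JONES, C.N. (2017) Convergence Rates of Moment-Sum-of-Squares Hierarchies for Optimal Control Problems. *Systems Control Lett.*, **100**, 1–5.

KROTOV, V.F. (1996) *Global Methods in Optimal Control Theory.* Marcel Dekker, New York.

KRYLOV, N.V. (2000) On the Rate of Convergence of Finite-Difference Approximations for Bellman's Equations with Variable Coefficients. *Probab. Theory Related Fields*, **117**, 1–16.

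KRYLOV, N.V. (2005) The Rate of Convergence of Finite-Difference Approximations for Bellman Equations with Lipschitz Coefficients. *Appl. Math. Optim.*, **52**, 365–399.

LEE, Y.T., SIDFORD, A. and VEMPALA, S.S. (2018) Efficient Convex Optimization with Membership Oracles. In: *Proceedings of the 31st Conference on Learning Theory.*

LIONS, P.-L. (1983) Optimal Control of Diffusion Processes and Hamilton-Jacobi-Bellman Equations, Part 2. *Comm. Partial Differential Equations*, **8**, 1229–1276.

MA, X.-N., TRUDINGER, N.S. and WANG, X.-J. (2005) Regularity of Potential Functions of the Optimal Transportation Problem. *Arch. Ration. Mech. Anal.*, **177**, 151–183.

MŁYNARSKA, E. (2001) Dual Sufficient Optimality Conditions for Optimal Control. *Control and Cybernetics*, **30**, 1.

NESTEROV, Yu. (2005) Smooth Minimization of Non-Smooth Functions. *Math. Program.*, **103**, 127–152.

NOWAKOWSKI, A. (1992) The Dual Dynamic Programming. *Proc. Amer. Math. Soc.*, **116**, 1089–1096.

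SCHLOSSER, C., TACCHI, M. and LAZAREV, A. (2024) Convergence Rates for the Moment-SoS Hierarchy. arXiv:2402.00436.

VINTER, R. (1993) Convex Duality and Nonlinear Optimal Control. *SIAM J. Control Optim.*, **31**, 518–538.

ZEIDAN, V. (1984) First and Second Order Sufficient Conditions for Optimal Control and the Calculus of Variations. *Appl. Math. Optim.*, **11**, 209–226.
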